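\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\Sp}{\mathbb{S}^{d-1}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\vol}{\mathrm{vol}}

\title{Shallow neural network policies for stochastic control problems\\ with Lipschitz data: the cost of switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large the weights of a policy network must be for the policy to be $\eps$-optimal in a finite horizon control problem, when nothing is assumed about the optimal feedback. The networks have one hidden ReLU layer and a logistic output, and $B$ denotes the product of the bounds on their inner and outer weights. States lie in $[0,1]^d$ and actions in a cube. Costs and transition densities are bounded and Lipschitz, with a constant of order $L\ge1$ in the state. For $d\ge2$ and sufficiently wide networks, we show that $B$ of order $L^{(d+3)/2}\eps^{-(d+6)/2}$ suffices, up to logarithms. For small $\eps\ge L^{1-d}$ this order is also necessary in the worst case, up to logarithms and whatever the width. For $\eps<L^{1-d}$ our lower bound is weaker by the factor $(\eps L^{d-1})^{1/(2d)}$, so that at fixed $L$ the worst-case loss lies between $B^{-2/(d+6-1/d)}$ and $B^{-2/(d+6)}$, up to logarithms. For $d=1$ the two bounds agree, up to logarithms, at all small accuracies, and the order is $L^2\eps^{-3}$.
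\end{abstract}

\section{Introduction}\label{sec:intro}

Many numerical methods for stochastic control represent the decision rule by a neural network and tune it on simulations. However long the training, the result is no better than the best network of the chosen class. This paper estimates the loss of that best network. Consider a controlled Markov chain
\[
X_{n+1}=F(X_n,\alpha_n,\zeta_{n+1}),\qquad n=0,\dots,N-1,
\]
with states in $\Xc\subset\R^d$, actions in $\A\subset\R^q$ and i.i.d.\ noise $(\zeta_n)$. A sequence $\mathbf A=(A_0,\dots,A_{N-1})$ of feedback maps has cost
\[
J^{\mathbf A}(x)=\E\Big[\sum_{n=0}^{N-1}f(X_n,A_n(X_n))+g(X_N)\,\Big|\,X_0=x\Big].
\]
Write $P^a\Psi(x)=\E[\Psi(F(x,a,\zeta_1))]$. The minimal cost $V_0$ is obtained from $V_N=g$ by dynamic programming:
\begin{equation}\label{DP}
Q_n(x,a)=f(x,a)+P^aV_{n+1}(x),\qquad V_n(x)=\inf_{a\in\A}Q_n(x,a).
\end{equation}

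Han and E \cite{HE} train all the maps $A_n$ together. Hur\'e, Pham, Bachouch and Langren\'e \cite{HPBL} train them backward in time, on states drawn from a training distribution $\mu$, with two algorithms called NNContPI and Hybrid-Now. Their analysis concerns networks with one hidden ReLU layer, inner weights of norm at most $\eta$, and outer weights of total size at most $\gamma$. It assumes that the costs, and the transition densities with respect to $\mu$, are bounded and Lipschitz. The error bounds contain a statistical term (see also \cite{RS}) and an approximation term, which is the $L^1(\mu)$ distance from an optimal feedback to the network class.

These assumptions give no rate for the approximation term, since an optimal feedback can oscillate arbitrarily fast while the data stay Lipschitz. A rate is given in \cite[Proposition 4.8]{HPBL} under the extra hypothesis that the optimal feedback is itself Lipschitz. It comes from the work of Bach \cite{Bach}, sharpened by Yang and Zhou \cite{YZ}: a Lipschitz function is approximated within $\eps$ by wide networks with $\gamma\eta$ of order $\eps^{-(d+1)/2}$.\footnote{The decay exponent in \cite[Proposition 6]{Bach} is $2/(d+1)$. It is printed as $2d/(d+1)$ in \cite{HPBL}.}

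Without that hypothesis one has to approximate the optimal cost instead of the optimal feedback. It is classical that policies which are constant on small cubes do this \cite{CT}. For network policies, Bokanowski, Chassagneux, Scaratti and Warin \cite{BCSW} recently proved convergence of the cost without any assumption on transition densities. They point out that their result gives no rate in terms of the size of the class. Sharp approximation and entropy rates are known for shallow networks with bounded weights \cite{SX}. They do not settle the question, because no particular function has to be approximated: the network may choose among all the nearly optimal policies.

We take $\Xc\subset[0,1]^d$, $\A=[0,1]^q$ and a logistic output, and we let $L\geq 1$ be the order of the Lipschitz constant of the data in the state. Logarithmic factors are omitted from the following summary, and $\eps$ is small.
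\begin{itemize}
\item[(i)] For $d\ge2$, sufficiently wide networks contain an $\eps$-optimal policy as soon as
\begin{equation}\label{order}
\gamma\eta\ \gtrsim\ L^{(d+3)/2}\,\eps^{-(d+6)/2}.
\end{equation}
This holds for every training distribution and needs no regularity of the optimal feedback (Theorem \ref{thm:up}).
\item[(ii)] For $\eps\ge L^{1-d}$, condition \eqref{order} is necessary in the worst case, whatever the number of neurons (Theorem \ref{thm:low}). The example has a uniform training distribution and a running cost that is a quartic polynomial in a scalar action.
\item[(iii)] For $d\ge 2$ and $\eps<L^{1-d}$, our lower bound falls short of \eqref{order}. At fixed $L$ it has $d+6-1/d$ in place of $d+6$, and we do not close this gap. For $d=1$ both bounds equal $L^2\eps^{-3}$.
\end{itemize}

When the action is scalar and $Q_n$ is convex in it, the order $(L/\eps)^{(d+3)/2}$ is enough (Remark \ref{rem:convex}). The extra factor $\eps^{-3/2}$ in \eqref{order} is the cost of switching. Suppose that two good actions are separated by bad ones, and that the better of the two changes over distances $\eps/L$. A nearly optimal policy must follow these changes, and may take intermediate values only on a fraction $\eps$ of the space. It must therefore switch within layers of thickness $\eps^2/L$. The difficulty in the lower bound is that the network chooses the position, shape and number of these layers, and may behave arbitrarily on a small set. We show that its second differences can be described with few bits on most short segments, and that this description determines which action it selects.

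Section \ref{sec:prelim} defines the networks and the errors. Section \ref{sec:main} contains the two bounds and the resulting rates. The proofs of three lemmas are given in the appendices.

\section{Preliminaries on neural network policies}\label{sec:prelim}

\subsection{The network class}

A \emph{network} with $K$ neurons is a function
\begin{equation}\label{net}
u(x)=c_0+\sum_{i=1}^Kc_i\,(w_i\cdot x+b_i)_+ ,\qquad w_i\in\R^d,\quad b_i,c_i\in\R .
\end{equation}
Its \emph{weight} is $\sum_{i\ge1}|c_i|\,|w_i|$. Let $\sigma(t)=1/(1+e^{-t})$. The policy class $\Ac=\Ac(K,\gamma,\eta)$ consists of the maps $(\sigma\circ u_1,\dots,\sigma\circ u_q)$, where each $u_l$ has the form \eqref{net} with $|w_i|\le\eta$ and $\sum_{i\ge0}|c_i|\le\gamma$. This is the class of \cite{HPBL}, with the output function proposed there for $\A=[0,1]^q$. Each $u_l$ has weight at most $\gamma\eta$.

We write $\Omega=[0,1]^d$, and $e$ for the last coordinate vector. For $z=(\omega,b)\in\Sp\times\R$ we put $\phi_z(x)=(\omega\cdot x-b)_+$. The total variation of a signed measure $\nu$ is denoted by $\|\nu\|$.

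\subsection{Loss and approximation error}

The loss of the class is
\[
\Loss(\Ac)=\inf_{\mathbf A\in\Ac^N}\int\big(J^{\mathbf A}-V_0\big)\,d\mu .
\]
It bounds from below the suboptimality of every algorithm that returns policies in $\Ac$, for any sample size and any optimizer.

For a bounded measurable function $\Psi$, let $G_\Psi(x,a)=f(x,a)+P^a\Psi(x)$ and
\[
\eps^{\rm approx}(\Psi)=\inf_{A\in\Ac}\int\Big(G_\Psi(x,A(x))-\inf_{a\in\A}G_\Psi(x,a)\Big)\mu(dx).
\]
The one-step approximation errors in \cite{HPBL} have this form. For NNContPI, $\Psi$ is the cost of the policies already learned. For Hybrid-Now, it is the truncated estimate of the next value function.

\section{Analysis of the approximation error}\label{sec:main}

The state space $\Xc$ is a compact subset of $\Omega$, the action space is $\A=[0,1]^q$, and $\mu$ is a probability measure on $\Xc$. Fix $C_0\ge2$. We use the assumptions of \cite{HPBL} on densities and costs, keeping track of the Lipschitz constant in the state through a parameter $L\ge1$.

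\medskip\noindent{\bf(Hd)} The law of $F(x,a,\zeta_1)$ is $r(x,a;y)\mu(dy)$, where $r\le C_0$ and
\[
|r(x,a;y)-r(x',a';y)|\le C_0\big(L|x-x'|+|a-a'|\big).
\]
{\bf(HR)} The costs satisfy $|f|,|g|\le C_0$, the function $g$ is $C_0L$-Lipschitz, and
\[
|f(x,a)-f(x',a')|\le C_0\big(L|x-x'|+|a-a'|\big).
\]

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d,q,N,C_0$, and only on $d$ in Section \ref{sec:low} and in the appendices. The two thresholds are
\begin{align*}
B_+(\eps,L)&=\begin{cases}L^2\eps^{-3},&d=1,\\ L^{(d+3)/2}\eps^{-(d+6)/2},&d\ge2,\end{cases}\\
B_-(\eps,L)&=L^{(d+3)/2}\eps^{-(d+6)/2}\min\big(1,\eps L^{d-1}\big)^{1/(2d)} .
\end{align*}
For $\eps\le1$, they are equal if $d=1$ or if $\eps\ge L^{1-d}$.

\subsection{Upper bound}

\begin{theorem}\label{thm:up}
Assume {\bf(Hd)} and {\bf(HR)}. There is a constant $C$ with the following property. Let $0<\eps\le1/4$ and $\bar B=C\,B_+(\eps,L)\log^d(1/\eps)$. If $\gamma\eta\ge\bar B$ and $K\ge(\bar B/\eps)^2$, then
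\[
\Loss(\Ac)\le C\eps,\qquad\text{and}\qquad \eps^{\rm approx}(\Psi)\le C\eps\quad\text{whenever }|\Psi|\le(N+1)C_0 .
\]
\end{theorem}

\noindent{\bf Comment:} The second bound applies at every step of NNContPI and Hybrid-Now, for every realization of the training set. It gives a rate for their one-step approximation errors that does not refer to an optimal feedback.

\medskip
The proof smooths a policy that is constant on the cubes of a grid. Fix a smooth probability density $\chi$ supported in the unit ball, and put $\chi_\delta=\delta^{-d}\chi(\cdot/\delta)$.

\begin{lemma}\label{lem:cubes}
Let $s,\theta\in(0,1]$. Let $(D_k)$ be at most $(5/s)^d$ distinct cubes of an axis-parallel grid of side $s$, and let $|y_k|\le Y$. The function $u=\chi_{\theta s}*\sum_ky_k\mathbf 1_{D_k}$ can be written on $\Omega$ as $\int\phi_z\,\nu(dz)$, where $\nu$ is a signed measure on $\Sp\times[-\sqrt d-1,\sqrt d]$ with
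\[
\|\nu\|\le\begin{cases}CYs^{-2}\theta^{-1},&d=1,\\ CYs^{-(d+3)/2}\,\theta^{-3/2}\log^{d-1}(2/\theta),&d\ge2.\end{cases}
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:cubes}.
\end{proof}

The power of $\theta$ does not grow with the dimension. A bound through the Sobolev space $H^{(d+3)/2}$, as in \cite{MSX}, would give $\theta^{-(d+2)/2}$. The gain comes from the flat faces of the cubes.

\begin{proof}[Proof of Theorem \ref{thm:up}]
Let $G=G_\Psi$. By {\bf(Hd)} and {\bf(HR)}, $G$ is continuous, $|G|\le C$, and
\begin{equation}\label{modulus}
|G(x,a)-G(x',a')|\le C\big(\eps+L|x-x'|+|a-a'|\big).
\end{equation}
The term $\eps$ is not needed here; we allow it for use in Corollary \ref{cor:holder}.

\smallskip\noindent{\it Step 1: A smooth policy.}
Put $s=\eps/L$ and $\theta=\eps$. Translate a grid of side $s$ uniformly at random. A given point is within $\theta s$ of a grid hyperplane with probability at most $2d\eps$. So we can fix a translation for which the set $E$ of such points has $\mu(E)\le2d\eps$.

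Let $(D_k)$ be the cubes of this grid within distance $s$ of $\Xc$. There are at most $(5/s)^d$ of them. Choose $x_k\in\Xc$ nearest to $D_k$, and $a_k\in[\eps,1-\eps]^q$ with $G(x_k,a_k)\le\min_aG(x_k,a)+C\eps$. By \eqref{modulus},
\begin{equation}\label{near}
G(x,a_k)\le\min_aG(x,a)+C\eps\qquad\text{for }x\in\Xc\text{ with }\dist(x,D_k)\le s .
\end{equation}
Apply Lemma \ref{lem:cubes} to each component of $y_k=\sigma^{-1}(a_k)$, with $Y=\log(1/\eps)$. We obtain a map $u$ with values in $\R^q$ such that $\sigma(u)=a_k$ on $D_k\setminus E$. Hence
\begin{equation}\label{smoothloss}
\int\Big(G(x,\sigma(u(x)))-\min_aG(x,a)\Big)\mu(dx)\le C\eps .
\end{equation}
Each component of $u$ is represented by a measure with $\|\nu\|\le\bar B$.

\smallskip\noindent{\it Step 2: Finitely many neurons.}
We use Maurey's sampling argument, as in \cite{Barron}. For a component with $\nu\ne0$, draw $z_1,\dots,z_K$ independently from $|\nu|/\|\nu\|$ and form
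\[
\frac{\|\nu\|}{K}\sum_{i=1}^K\frac{d\nu}{d|\nu|}(z_i)\,\phi_{z_i}.
\]
This estimates the component without bias, and with variance at most $C\bar B^2/K\le C\eps^2$ at every point of $\Omega$. Some realization is therefore within $C\eps$ of it in $L^1(\mu)$. Since $\phi_z=\eta^{-1}(\eta\omega\cdot x-\eta b)_+$ and $\bar B\le\gamma\eta$, the resulting policy belongs to $\Ac$. Together with \eqref{modulus} and \eqref{smoothloss}, this gives $\eps^{\rm approx}(\Psi)\le C\eps$.

\smallskip\noindent{\it Step 3: Dynamic programming.}
Let $X_0\sim\mu$. By \eqref{DP} and a telescoping sum,
\[
\int(J^{\mathbf A}-V_0)\,d\mu=\sum_{n=0}^{N-1}\E\big[Q_n(X_n,A_n(X_n))-V_n(X_n)\big].
\]
The integrands are nonnegative, and each $X_n$ has a density at most $C_0$ with respect to $\mu$. Thus $\Loss(\Ac)\le C_0\sum_n\eps^{\rm approx}(V_{n+1})\le C\eps$.
\end{proof}

\begin{remark}\label{rem:convex}
Suppose that $q=1$ and that every $Q_n$ is convex in $a$. For $\Psi=V_{n+1}$ we may then take $\theta=1$ in Step 1. Indeed, $\sigma(u(x))$ lies between actions $a_k$ to which \eqref{near} applies, so \eqref{smoothloss} follows by convexity. The bound on $\Loss(\Ac)$ then holds with $\bar B=C(L/\eps)^{(d+3)/2}\log(1/\eps)$.
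\end{remark}

\subsection{Lower bound}\label{sec:low}

\begin{theorem}\label{thm:low}
For every $d\ge1$ there is $c>0$ with the following property. For all $N\ge1$, $L\ge1$ and $0<\eps\le c$, there is a control problem with $\Xc=\Omega$, $q=1$ and $\mu$ uniform, which satisfies {\bf(Hd)} and {\bf(HR)}, and for which
\[
\Loss\big(\Ac(K,\gamma,\eta)\big)\ge c\,\eps\qquad\text{for all }K\text{ and all }\ \gamma\eta\le\frac{c\,B_-(\eps,L)}{\log^3(L/\eps)} .
\]
\end{theorem}

We first describe the problems. Let $1/s$ be the even integer in $[L/\eps,L/\eps+2)$, so that $\eps/2\le Ls\le\eps$. Divide $\Omega$ into $s^{-d}$ cubes of side $s$, arranged in layers $1,\dots,1/s$ along the direction $e$. A \emph{pattern} is a function $\beta:\Omega\to\{0,1\}$ that is constant on each cube and vanishes on the even layers. Let $p(x)$ be $L$ times the distance from $x$ to the boundary of its cube, and set
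\begin{equation}\label{example}
f_\beta(x,a)=\big(a-\sigma(0)\big)^2\big(a-\sigma(1)\big)^2+p(x)\big(a-\sigma(\beta(x))\big)^2 .
\end{equation}
Take $g=0$ and $F(x,a,\zeta)=\zeta$, with $\zeta$ uniform on $\Omega$, so that $r=1$. The function $p$ is $L$-Lipschitz, is at most $\eps/2$, and vanishes where $\beta$ jumps. Hence {\bf(Hd)} and {\bf(HR)} hold with $C_0=2$ for $\eps\le1/4$. The Lipschitz assumption on $F$ made in \cite{HPBL} holds as well. The value functions are zero, and the optimal action is $\sigma(\beta(x))$.

\begin{remark}
Take $L=1$ and $\beta=1$ on all odd layers, and let $s\to0$. Policies in $\Ac$ are $\gamma\eta$-Lipschitz, so their $L^1(\mu)$ distance to the optimal feedback stays above an absolute constant. The approximation term of \cite{HPBL} therefore has no uniform rate under {\bf(Hd)} and {\bf(HR)}.
\end{remark}

The proof of Theorem \ref{thm:low} uses two lemmas. In both, $0<\delta\le s\le1/2$, $\Lambda=1+\log(1/\delta)$, and $Z=\Sp\times[-\sqrt d,\sqrt d]\subset\R^{d+1}$. For a measure $m$ on $Z$, let
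\[
S_m(x)=m\big\{(\omega,b):\ |\omega\cdot x-b|\le(d+2)\delta\big\}
\]
be the mass of the hyperplanes that pass near $x$. If $m$ has mass one, the average of $S_m$ over $\Omega$ is $O(\delta)$. A network can place its switches where $S_m$ is largest, so we need to control the maximum of $S_m$ along a segment.

\begin{lemma}\label{lem:max}
Suppose that $m(Z)\le1$ and that every axis-parallel cube of side $\delta$ in $\R^{d+1}$ has $m$-mass at most $\Gamma\delta^d$. Then
\[
\int_\Omega\ \sup_{0\le t\le s}S_m(x+te)\,dx\le C\Lambda\,\delta\,\Big(1+(s^{d-1}\Gamma)^{1/d}\Big).
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:max}.
\end{proof}

Write $\Delta u(x)=u(x+\delta e)-2u(x)+u(x-\delta e)$ and $\Omega'=\{x\in\Omega:\ x+se\in\Omega\}$.

\begin{lemma}\label{lem:compress}
There are constants $c_*,C_*>0$ with the following property. Let $s=T\delta$ with $T\ge3$ an integer. Let $\kappa$ be an integer with $1\le\kappa\le\delta^{-d}$, and let $0<B\le\delta^{-d-2}$. Put $\lambda=1+\delta^{-1}(s^{d-1}/\kappa)^{1/d}$ and assume that
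\begin{equation}\label{cond}
B^2\delta^3\Lambda^2\lambda\le c_*\kappa,\qquad B\delta\Lambda\le c_*\kappa .
\end{equation}
Then the networks of weight at most $B$, of all widths, can be divided into at most $\exp(C_*\kappa\Lambda^2)$ classes so that any two networks $u,u'$ of the same class satisfy
\[
\vol\Big\{x\in\Omega':\ \max_{0<j<T}\big|\Delta(u-u')(x+j\delta e)\big|>\tfrac3{10}\Big\}\le\tfrac{2}{100}.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:compress}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Put $T=\lceil1/\eps\rceil$ and $\delta=s/T$. Then $s^2/2\le\delta\le s$, so $\Lambda$ is comparable to $\log(1/s)$ and to $\log(L/\eps)$. Let $B=c_1B_-(\eps,L)/\log^3(L/\eps)$. Suppose that for every pattern $\beta$ there is a network $u_\beta$ of weight at most $B$ with
\begin{equation}\label{good}
\int_\Omega f_\beta\big(x,\sigma(u_\beta(x))\big)\,dx\le c_2\eps .
\end{equation}
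We derive a contradiction when $c_1$, $c_2$ and $\eps$ are small enough. This proves the theorem, because $V_0=0$ and $J^{\mathbf A}(x)\ge f_\beta(x,A_0(x))$.

\smallskip\noindent{\it Step 1: The networks are almost binary.}
Define
\[
O_\beta=\{x\in\Omega:\ \dist(u_\beta(x),\{0,1\})>\tfrac1{20}\},\qquad W_\beta=\{x\in\Omega:\ |u_\beta(x)-\beta(x)|>\tfrac1{20}\}.
\]
Since $\sigma$ is strictly increasing, there is an absolute constant $c_3>0$ such that the integrand in \eqref{good} is at least $c_3$ on $O_\beta$ and at least $c_3p(x)$ on $W_\beta$. Moreover, $\vol\{p\le t\eps\}\le4dt$ for $t>0$. Therefore
\[
\vol(O_\beta)\le c_2\eps/c_3,\qquad \vol(W_\beta)\le4dt+c_2/(c_3t).
\]
Take $t=1/(800d)$. As $T+1\le3/\eps$, we can fix $c_2$ so that
\begin{equation}\label{small}
(T+1)\vol(O_\beta)\le\tfrac1{100},\qquad\vol(W_\beta)\le\tfrac1{100}.
\end{equation}

\smallskip\noindent{\it Step 2: Two distant patterns fall in the same class.}
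By the Gilbert--Varshamov bound, $\{0,1\}^k$ contains at least $\exp(k/8)$ words at mutual Hamming distance at least $k/4$. With $k=s^{-d}/2$ we obtain at least $\exp(s^{-d}/16)$ patterns, any two of which differ on a set of volume at least $1/8$.

Let $\kappa=\lfloor s^{-d}/(32C_*\Lambda^2)\rfloor$, where we may assume $C_*\ge1$. For small $\eps$, $\kappa\ge1$ and $\kappa$ is comparable to $s^{-d}\Lambda^{-2}$. We check the hypotheses of Lemma \ref{lem:compress}. Put $\lambda_0=\max(1,Ts^{1-1/d})$. It is comparable to $\min(1,\eps L^{d-1})^{-1/d}$, and hence
\[
B^2\le Cc_1^2\,\frac{s^{-d}\delta^{-3}}{\lambda_0\Lambda^6},\qquad\lambda\le C\Lambda^2\lambda_0 .
\]
For small $c_1$ this gives $B\le\delta^{-d-2}$ and the first inequality in \eqref{cond}. For the second, note that $s^{-d}\delta\lambda_0\ge s^{2-d-1/d}\ge1$, so that
\[
\frac{B\delta\Lambda}{\kappa}\le Cc_1\,(s^{-d}\delta\lambda_0)^{-1/2}\le Cc_1 .
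\]
The lemma yields at most $\exp(s^{-d}/32)$ classes. Two of our patterns, say $\beta$ and $\beta'$, therefore have networks $u_\beta$ and $u_{\beta'}$ in the same class.

\smallskip\noindent{\it Step 3: The two patterns almost coincide.}
For $x\in\Omega'$ put $x_j=x+j\delta e$, $0\le j\le T$. By Lemma \ref{lem:compress} and \eqref{small}, the following hold for all $x\in\Omega'$ outside a set of volume at most $8/100$:
\begin{itemize}
\item[(a)] $|\Delta(u_\beta-u_{\beta'})(x_j)|\le3/10$ for $0<j<T$;
\item[(b)] no $x_j$ belongs to $O_\beta\cup O_{\beta'}$;
\item[(c)] neither $x_0$ nor $x_T$ belongs to $W_\beta\cup W_{\beta'}$.
\end{itemize}
The set $\{\beta\ne\beta'\}$ lies in the odd layers, hence in $\Omega'$, and has volume at least $1/8$. Choose a point $x$ of this set that satisfies (a)--(c) and lies in the interior of its cube.

By (b), $(u_\beta-u_{\beta'})(x_j)$ is within $1/10$ of an integer $k_j\in\{-1,0,1\}$. By (a),
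\[
|k_{j+1}-2k_j+k_{j-1}|\le\tfrac3{10}+\tfrac4{10}<1 .
\]
So $(k_j)$ is an arithmetic progression in $\{-1,0,1\}$ with at least four terms, and it must be constant. By (c), however, $k_0=\beta(x)-\beta'(x)\neq0$, whereas $k_T=0$ because $x_T$ lies in an even layer. This is the contradiction.
\end{proof}

The recovery of an integer sequence from approximate finite differences, used in Step 3, is familiar from modulo sampling \cite{BKR}.

\subsection{Rates in terms of the weights}

We now fix the regularity of the data and let $B=\gamma\eta$ grow.

\begin{corollary}\label{cor:fixed}
Let $L=1$ and $B=\gamma\eta\ge3$.
\begin{enumerate}
\item Under {\bf(Hd)} and {\bf(HR)}, if $K\ge B^4$, then $\Loss(\Ac)\le CB^{-2/(d+6)}\log^CB$ for $d\ge2$, and $\Loss(\Ac)\le CB^{-1/3}\log^CB$ for $d=1$.
\item There is a single problem satisfying {\bf(Hd)} and {\bf(HR)}, with $q=1$ and $\mu$ uniform, such that $\Loss(\Ac)\ge cB^{-2/(d+6-1/d)}\log^{-C}B$ for all $K$ and all $B\ge3$.
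\end{enumerate}
\end{corollary}

\begin{proof}
1. The loss is bounded, so we may assume that $B$ is large. Apply Theorem \ref{thm:up} with the $\eps$ for which $\bar B=B$. Then $\eps\ge1/B$, so $K\ge B^4$ is enough.

2. For $i\ge i_0$, let $p_i$ and $\beta_i$ be the data given by the proof of Theorem \ref{thm:low} for $L=1$ and $\eps=2^{-i}$. Let $y_i$ be the dilation that maps the cube $[\frac1{i+1},\frac1i]^d$, of side $\ell_i=\frac1{i(i+1)}$, onto $\Omega$. In \eqref{example}, replace the second term by
\[
\ell_i\,p_i(y_i(x))\big(a-\sigma(\beta_i(y_i(x)))\big)^2
\]
on the $i$-th cube, and by zero outside these cubes. The new cost $f$ satisfies {\bf(HR)} with $L=1$. On the $i$-th cube, $f(x,a)\ge\ell_if_{\beta_i}(y_i(x),a)$. The change of variable $y=y_i(x)$ does not increase the weight of a network. Hence $\Loss(\Ac)\ge c\,\ell_i^{d+1}2^{-i}$ whenever $B\le c\,2^{i(d+6-1/d)/2}i^{-3}$. Take the smallest such $i\ge i_0$.
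\end{proof}

For somewhat rougher data the two exponents coincide.

\begin{corollary}\label{cor:holder}
Let $d\ge2$ and $0<\alpha\le1-1/d$. Replace $L|x-x'|$ by $|x-x'|^\alpha$ in the continuity conditions of {\bf(Hd)} and {\bf(HR)}. For $B=\gamma\eta\ge3$ and $K\ge B^4$, the supremum of $\Loss(\Ac)$ over these problems is
\[
B^{-2\alpha/(d+3+3\alpha)}
\]
up to powers of $\log B$ and constants, which may also depend on $\alpha$.
\end{corollary}

\begin{proof}
Given $\eps$, put $L=\eps^{1-1/\alpha}$. Then $\min(\eps,Lt)\le t^\alpha\le\eps+Lt$ for all $t\ge0$. The right inequality gives \eqref{modulus}, so the proof of Theorem \ref{thm:up} applies. The left one shows that the costs \eqref{example} are admissible. Finally $\eps L^{d-1}\ge1$, so that $B_+(\eps,L)=B_-(\eps,L)=\eps^{-(d+3+3\alpha)/(2\alpha)}$.
\end{proof}

\begin{remark}
The algorithms of \cite{HPBL} approximate the policy first, whereas the classical approach approximates $Q_n$ and then minimizes over the action. For $L=q=1$, the Lipschitz function $Q_n$ of $d+1$ variables is approximated uniformly within $\eps$ by a network of weight $O(\eps^{-(d+2)/2})$ \cite{YZ}. The associated greedy policy has loss at most $2N\eps$. By Theorem \ref{thm:low}, a policy network of that accuracy can require a weight larger by the factor $\eps^{-2+1/(2d)}$, up to logarithms. Avoiding the minimization over actions thus has a polynomial cost in weight.
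\end{remark}

\section{Conclusion}

For states and actions in cubes, the boundedness and Lipschitz assumptions of \cite{HPBL} already imply a polynomial rate for the approximation error of one-hidden-layer policies. Up to logarithms, we have determined the weight needed in the worst case when $d=1$, and when $d\ge2$ and $\eps\ge L^{1-d}$. For fixed $L$ and $d\ge2$, the decay exponent lies between $2/(d+6)$ and $2/(d+6-1/d)$, and its exact value remains open. The gap comes only from the term $(s^{d-1}\Gamma)^{1/d}$ in Lemma \ref{lem:max}, which allows the hyperplanes of a network to concentrate near its switching layers.

\appendix

\section{Proof of Lemma \ref{lem:cubes}}\label{app:cubes}

Put $\delta=\theta s$ and $t_0=-\sqrt d$. For a smooth function $h$ and $|t|\le\sqrt d$, Taylor's formula reads
\begin{equation}\label{taylor}
h(t)=h(t_0)\big[(t-t_0+1)_+-(t-t_0)_+\big]+h'(t_0)(t-t_0)_++\int_{-\sqrt d}^{\sqrt d}h''(b)(t-b)_+\,db .
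\end{equation}
If $d=1$, we apply it to $h=u$. We have $|u|\le Y$, $|u'|\le CY/\delta$ and $\int|u''|\le CY/(s\delta)$, which gives the claim. From now on $d\ge2$.

\smallskip\noindent{\it Step 1: Decomposition into ridge functions.}
This decomposition is standard; see \cite{OWSS,MSX}. Fourier inversion in polar coordinates gives $u(x)=\int_{\Sp}h_\omega(\omega\cdot x)\,d\omega$, where
\[
h_\omega(t)=(2\pi)^{-d}\,\mathrm{Re}\int_0^\infty\hat u(\tau\omega)\,\tau^{d-1}\exp(i\tau t)\,d\tau .
\]
Applying \eqref{taylor} to each $h_\omega$, and then Plancherel's theorem, we obtain a representing measure with
\[
\|\nu\|\le C\int\|h_\omega\|_{H^2(\R)}\,d\omega\le C\int\Big(\int_0^\infty(1+\tau)^{d+3}|\hat u(\tau\omega)|^2\tau^{d-1}d\tau\Big)^{1/2}d\omega .
\]
We use the Cauchy--Schwarz inequality with the weight $v(\omega)=\prod_{i=1}^d(|\omega_i|+\theta)$:
\begin{equation}\label{CS}
\|\nu\|^2\le C\,I\int_{\Sp}\frac{d\omega}{v(\omega)},\qquad I=\int_{\R^d}(1+|\xi|)^{d+3}\,v(\xi/|\xi|)\,|\hat u(\xi)|^2\,d\xi .
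\end{equation}
On the part of the sphere where a given coordinate has the largest modulus, this modulus is at least $d^{-1/2}$, and the other coordinates give a parametrization with bounded Jacobian. Hence $\int d\omega/v\le C\log^{d-1}(2/\theta)$.

\smallskip\noindent{\it Step 2: Estimate of $I$.}
Index the cubes by $k\in\mathbb Z^d$, and put $\Pi(\xi)=\sum_ky_k\exp(-is\,k\cdot\xi)$. The formula for the Fourier transform of a cube and the rapid decay of $\hat\chi$ give
\[
|\hat u(\xi)|\le Cs^d\,|\Pi(\xi)|\,(1+\delta|\xi|)^{-d-2}\prod_i(1+s|\xi_i|)^{-1}.
\]
We also have
\[
(1+|\xi|)^d\,v(\xi/|\xi|)\le\prod_i\big(2+|\xi_i|+\theta|\xi|\big)\le Cs^{-d}(1+\delta|\xi|)^d\prod_i(1+s|\xi_i|).
\]
Therefore
\[
I\le Cs^d\int|\Pi(\xi)|^2\,(1+|\xi|)^3\,(1+\delta|\xi|)^{-4}\prod_i(1+s|\xi_i|)^{-1}d\xi .
\]
On each period cube $\frac{2\pi}s\big(j+[-\frac12,\frac12]^d\big)$, $j\in\mathbb Z^d$, the integral of $|\Pi|^2$ equals $(2\pi/s)^d\sum_ky_k^2\le CY^2s^{-2d}$. Thus
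\[
I\le CY^2s^{-d-3}\sum_{j\in\mathbb Z^d}\frac{(1+|j|)^3}{(1+\theta|j|)^4}\prod_i\frac1{1+|j_i|}.
\]
The sum of $\prod_i(1+|j_i|)^{-1}$ over $\{|j|_\infty=R\}$ is at most $C(1+R)^{-1}\log^{d-1}(2+R)$. Summing over $R$ yields $I\le CY^2s^{-d-3}\theta^{-3}\log^{d-1}(2/\theta)$. The lemma follows from \eqref{CS}.\qed

\section{Proof of Lemma \ref{lem:max}}\label{app:max}

If $d=1$, the set defining $S_m(x)$ is covered by a bounded number of cubes of side $\delta$. So $S_m\le C\Gamma\delta$, which is the claim. Let $d\ge2$. We separate high and low frequencies, following the method of Guth, Solomon and Wang for incidence problems \cite{GSW}. For a function $h$ on $\Sp\times\R$, write $\mathcal R^*h(x)=\int h(\omega,\omega\cdot x)\,d\omega$. Convolutions and Fourier transforms of such functions act on the second variable.

\smallskip\noindent{\it Step 1: Smoothing.}
Fix a Schwartz function $k\ge0$ on $\R$ with $k\ge1$ on $[-2d-3,2d+3]$ and with $\hat k$ supported in $[-1,1]$. Put
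\[
h(\omega',t)=\delta^{-d}\int\mathbf 1_{\{|\omega'-\omega|\le\delta\}}\,k\Big(\frac{t-b}\delta\Big)\,m(d\omega,db).
\]
If $|x|\le\sqrt d+1$, $|\omega\cdot x-b|\le(d+2)\delta$ and $|\omega'-\omega|\le\delta$, then $|\omega'\cdot x-b|\le(2d+3)\delta$. Hence $S_m(x)\le C\delta\,\mathcal R^*h(x)$ for these $x$. The hypotheses on $m$ give $\|h\|_1\le C$ and $\|h\|_\infty\le C\Gamma$, so $\|h\|_2^2\le C\Gamma$.

Fix a real Schwartz function $\varphi$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\varphi_\rho=\rho^{-1}\varphi(\cdot/\rho)$. Let $\bar\lambda=1+(s^{d-1}\Gamma)^{1/d}$, and let $\rho_0$ be the largest of the numbers $\delta,2\delta,4\delta,\dots$ that is at most $\max(\delta,s/\bar\lambda)$. Since $h=h*\varphi_\delta$,
\begin{equation}\label{LP}
h=h*\varphi_{\rho_0}+\sum_\rho h_\rho,\qquad h_\rho=h*(\varphi_\rho-\varphi_{2\rho}).
\end{equation}
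The sum is over the numbers $\rho=2^i\delta<\rho_0$ with $i\ge0$. It has at most $C\Lambda$ terms, and $\rho\le s/\bar\lambda$ in each of them.

\smallskip\noindent{\it Step 2: Low frequencies.}
The function $\varphi^\sharp(y)=\sup_{|t|\le s}|\varphi_{\rho_0}(y+t)|$ has integral at most $Cs/\rho_0\le C\bar\lambda$. When $x$ is uniform on $\Omega$, the variable $\omega\cdot x$ has a density at most $\sqrt d$. Therefore
\[
\int_\Omega\sup_{0\le t\le s}|\mathcal R^*(h*\varphi_{\rho_0})(x+te)|\,dx\le\iint h(\omega,b)\int_\Omega\varphi^\sharp(\omega\cdot x-b)\,dx\,db\,d\omega\le C\bar\lambda .
\]

\smallskip\noindent{\it Step 3: High frequencies.}
The transform $\hat h_\rho(\omega,\tau)$ vanishes unless $1/(2\rho)\le|\tau|\le2/\rho$. By Fourier inversion and polar coordinates, the function $U=\mathcal R^*h_\rho$ equals
\[
U(x)=\frac1{2\pi}\int_{\R^d}\Big[\hat h_\rho\big(\tfrac\xi{|\xi|},|\xi|\big)+\hat h_\rho\big(-\tfrac\xi{|\xi|},-|\xi|\big)\Big]\,|\xi|^{1-d}\exp(i\xi\cdot x)\,d\xi .
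\]
Plancherel's theorem gives $\|U\|_2^2\le C\rho^{d-1}\|h_\rho\|_2^2\le C\rho^{d-1}\Gamma$ and $\|\partial_eU\|_2\le2\|U\|_2/\rho$. Next,
\[
\sup_{0\le t\le s}|U(x+te)|^2\le|U(x)|^2+2\int_0^s|U\,\partial_eU|(x+te)\,dt .
\]
The integral of the left side over $\R^d$ is thus at most
\[
(1+4s/\rho)\|U\|_2^2\le Cs\rho^{d-2}\Gamma\le Cs^{d-1}\Gamma\bar\lambda^{2-d}\le C\bar\lambda^2 .
\]
By the Cauchy--Schwarz inequality on $\Omega$, each $h_\rho$ contributes at most $C\bar\lambda$. Adding the contributions of the terms in \eqref{LP} proves the lemma.\qed

\section{Proof of Lemma \ref{lem:compress}}\label{app:compress}

Let $u$ be a network of weight at most $B$. A neuron with zero inner weight, or whose hyperplane misses the ball of radius $\sqrt d$, is affine on $\Omega$. So on $\Omega$ the network is an affine function plus $\int\phi_z\,\nu(dz)$, where $\nu$ is finitely supported in $Z$ and $\|\nu\|\le B$. Second differences remove the affine part, and
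\[
\Delta\phi_z(x)=\big(\delta|\omega\cdot e|-|\omega\cdot x-b|\big)_+ .
\]
For $x\in\Omega$, this quantity lies in $[0,\delta]$, vanishes unless $|\omega\cdot x-b|\le\delta$, and is $C$-Lipschitz in $z$.

We merge the neurons that are close together and sample the remainder. The combination of clustering and sampling goes back to Makovoz \cite{Mak}; see also \cite{SX}.

\smallskip\noindent{\it Step 1: Clusters.}
Consider nested dyadic partitions of $\R^{d+1}$ into half-open cubes, of side $2^{-i}\delta$ at level $i=0,\dots,H$. Since $B\le\delta^{-d-2}$, we can take $H\le C\Lambda$ and have $B2^{-H}\delta$ smaller than any prescribed constant. Call a cube \emph{heavy} if its $|\nu|$-mass exceeds $B/\kappa$. Each level has fewer than $\kappa$ heavy cubes, and the parent of a heavy cube is heavy. Mark one atom of $\nu$ in each heavy cube.

For an atom $z$, let $i(z)\in\{0,\dots,H+1\}$ be the number of heavy cubes that contain it. If $i(z)=0$, put $\phi^*_z=0$. Otherwise put $\phi^*_z=\phi_{z^*}$, where $z^*$ is the atom marked in the smallest of these cubes. In that case $|z-z^*|\le\sqrt{d+1}\,2^{1-i(z)}\delta$. In both cases, $\psi_z=\Delta(\phi_z-\phi_z^*)$ satisfies
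\begin{equation}\label{psi}
|\psi_z(x)|\le C\,2^{-i(z)}\delta\,\mathbf 1_{\{|\omega\cdot x-b|\le(d+2)\delta\}},\qquad x\in\Omega .
\end{equation}
We choose $H$ so that the atoms with $i(z)=H+1$ contribute at most $1/20$ to $\int|\psi_z(x)|\,|\nu|(dz)$. Let $\nu'$ be the restriction of $\nu$ to the other atoms.

For $0\le i\le H$, let $m_i$ be the restriction of $|\nu|/B$ to $\{i(z)=i\}$. It charges no heavy cube of level $i$, so it gives mass at most $1/\kappa$ to every cube of that level. Since $Z$ is a piece of a $d$-dimensional cylinder, its intersection with a cube of side $\delta$ meets at most $C2^{id}$ cubes of level $i$. Lemma \ref{lem:max} applies with $\Gamma=C2^{id}/(\kappa\delta^d)$ and gives
\begin{equation}\label{levels}
\int_\Omega\sup_{0\le t\le s}S_{m_i}(x+te)\,dx\le C\Lambda\,\delta\,2^i\lambda .
\end{equation}

\smallskip\noindent{\it Step 2: Sampling.}
Draw $z_1,\dots,z_\kappa$ independently from $|\nu'|/\|\nu'\|$, and put
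\[
\tilde u=\int\phi^*_z\,\nu(dz)+\frac{\|\nu'\|}\kappa\sum_{l=1}^\kappa\mathrm{sign}\big(\nu(\{z_l\})\big)\,(\phi_{z_l}-\phi^*_{z_l}).
\]
The sum is omitted if $\nu'=0$. The function $\tilde u$ is a combination of at most $\kappa(H+2)$ neurons $\phi_z$ with $z\in Z$, and its coefficients have total modulus at most $3B$.

At a point $y$ with $y\pm\delta e\in\Omega$, the quantity $\Delta(\tilde u-u)(y)$ differs by at most $1/20$ from
\[
\Xi(y)=\frac{\|\nu'\|}\kappa\sum_{l=1}^\kappa\mathrm{sign}\big(\nu(\{z_l\})\big)\psi_{z_l}(y)-\int\psi_z(y)\,\nu'(dz).
\]
By \eqref{psi}, $\Xi(y)$ is a sum of independent centered variables, each bounded by $CB\delta/\kappa$, and its variance is at most
\[
v(y)=C\,\frac{B^2\delta^2}\kappa\sum_{i=0}^H4^{-i}S_{m_i}(y).
\]
For $x\in\Omega'$ put $v^*(x)=\max_{0<j<T}v(x+j\delta e)$. By \eqref{levels}, $\int_{\Omega'}v^*\le CB^2\delta^3\Lambda\lambda/\kappa$. Bernstein's inequality and a union bound over $j$, with $\log T\le\Lambda$, give
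\[
\E\max_{0<j<T}|\Xi(x+j\delta e)|\le C\sqrt{\Lambda v^*(x)}+C\Lambda B\delta/\kappa .
\]
By the Cauchy--Schwarz inequality and \eqref{cond}, the integral of the right side over $\Omega'$ is at most $C(\sqrt{c_*}+c_*)$. Choose $c_*$ so that this is at most $1/2000$, and fix a realization for which $\int_{\Omega'}\max_j|\Xi(x+j\delta e)|\,dx\le1/2000$. Markov's inequality at level $1/20$ yields
\begin{equation}\label{sparse}
\vol\Big\{x\in\Omega':\ \max_{0<j<T}|\Delta(u-\tilde u)(x+j\delta e)|>\tfrac1{10}\Big\}\le\tfrac1{100}.
\end{equation}

\smallskip\noindent{\it Step 3: Counting.}
The function $\tilde u$ is described by at most $C\kappa\Lambda$ real parameters, each bounded by $C\delta^{-d-2}$. The map from these parameters, with the maximum norm, to $\Delta\tilde u\in L^\infty(\Omega)$ has Lipschitz constant at most $C\delta^{-C}$. We can therefore divide the parameter set into at most $\exp(C_*\kappa\Lambda^2)$ boxes, on each of which $\Delta\tilde u$ varies by at most $1/10$ in the uniform norm. Assign $u$ to the box that contains the parameters of $\tilde u$. For two networks assigned to the same box, \eqref{sparse} and the triangle inequality give the conclusion.\qed

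\end{document}
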